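# Rejection of Input and Sensor Disturbances with Common Unknown Frequencies for a Class of Uncertain Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinusoidal disturbances often corrupt actuators and sensors at the same frequencies. A linear time-invariant plant cannot be regulated in this situation, because the two disturbances cannot be told apart. This paper determines when a nonlinear plant can. We consider uncertain plants with matched input disturbances and almost periodic time dependence. We assume a known output feedback that gives input-to-state stability with respect to actuator, sensor and model errors.

For any compact shift-invariant class of trigonometric-polynomial disturbances, we prove that asymptotic rejection, robust to additional bounded perturbations, is possible if and only if no bounded motion of the plant accounts for the difference between two distinct admissible disturbances. The proof constructs a switching observer with growing memory, which needs neither persistent excitation nor identification of the plant. If the condition holds for all trigonometric polynomials with zero-mean sensor part, and the perturbations decay at a known rate, then no bound on the amplitudes, frequencies or number of modes is needed.

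For single-input single-output Lur'e plants with no imaginary-axis zeros and an entire nonlinearity that affects the output, the condition holds for all such disturbances exactly when the nonlinearity is *not* a polynomial. As an application, uncertain damped planar manipulators under gravity, with sufficiently stiff flexible joints, are regulated from corrupted motor encoders alone.

## 1. Introduction

A source of vibration in a machine seldom acts at one point only. A rotating imbalance, for instance, loads the drive and also shakes the sensor mount. The controller then faces an input disturbance and a sensor disturbance with the same unknown frequencies. It must cancel the first and ignore the second.

Disturbance rejection belongs to the theory of output regulation, developed for linear systems in the 1970s (Francis and Wonham, 1976) and later for nonlinear systems (Isidori and Byrnes, 1990). Unknown frequencies can be handled by adaptive internal models (Nikiforov, 1998; Serrani, Isidori and Marconi, 2001; Ding, 2007) or by nonadaptive ones (Wang, Guay and Braatz, 2026).

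Two hypotheses run through much of this work. The first is that the steady-state input is a trigonometric polynomial, which favors polynomial nonlinearities (Huang, 2001). For the limits of robust regulation without such structure, see Bin, Astolfi and Marconi (2023). The second is that the regulated variable can be read from the measurement. The need for it is seen in the system

$$\dot x=-x+u+d,\qquad y=x+s .$$

For any sinusoid $\delta$, replacing $(x,d,s)$ by $(x+\delta,\ d+\dot\delta+\delta,\ s-\delta)$ leaves $u$ and $y$ unchanged. No controller can therefore drive $x$ to zero for all sinusoidal $d$ and $s$.

He and Huang (2026) avoided the regulator equations, and with them the first hypothesis, by building a canonical internal model directly from a nonautonomous nonlinear plant. Their observer evaluates the exact vector field at the exact state, and they list uncertain plants as future work. Designs against sensor disturbances were given by Serrani (2006) and, for nonlinear systems, by Chen (2009). Li and Weiss (2026) treated known linear plants with an unknown number of modes and white noise on the measured error. To our knowledge, solvability has not been characterized for nonlinear plants disturbed at both ports with the same unknown frequencies.

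This paper gives such a characterization for uncertain plants that have matched input disturbances, depend almost periodically on time, and admit an input-to-state stabilizing output feedback. No normal form, relative degree or minimum-phase property is assumed.

1. For a compact shift-invariant disturbance class, robust rejection is possible if and only if a nonresonance condition (NR) holds. One modulus bounds the sensitivity of our controller from above and that of every causal controller from below (Theorem 4.1).
2. If (NR) holds on an increasing sequence of classes and the perturbations decay at a known rate, one controller handles their union (Theorem 4.2).
3. For zero-mean sensor disturbances, (NR) holds for nondegenerate Lur'e plants with a transcendental analytic nonlinearity, and fails on large classes for polynomial ones (Theorem 5.1). It also holds generically under state measurement (Proposition 5.1), and for a class of flexible-joint manipulators (Proposition 6.1).

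For example, all zero-mean sensor disturbances and all input disturbances of bounded complexity can be robustly rejected for $\dot x=-2x+\sin x+u+d$. This is false for $\dot x=-x-x^3+u+d$. Non-polynomial nonlinearity, usually an obstacle in regulation theory, is here what makes regulation possible.

Several ingredients have precedents. Nonlinearity has been used to create additional measurements by signal injection (Combes et al., 2016). Condition (NR) is related to tunability (Morse, 1990), and our modulus is of the kind used in optimal recovery (Micchelli and Rivlin, 1977). The observer combines falsification (Safonov and Tsao, 1997) with a variant of the halving argument (Littlestone, 1988). These ideas alone give good performance only most of the time. We obtain convergence at all times through the inequality of Nazarov (1993).

Section 2 describes the setting, Section 3 constructs the observer, and Section 4 proves the rejection theorems. Section 5 gives tests for (NR), Section 6 treats manipulators, and Section 7 concludes.

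## 2. Preliminaries

Consider the system

$$
\begin{aligned}
\dot x_1&=A(\mu)x,\\
\dot x_2&=f(\vartheta(t),x,u+d(t),\mu)+w(t),\\
y&=h(\vartheta(t),x,\mu)+s(t)+v(t),
\end{aligned}\tag{1}
$$

with state $x=\operatorname{col}(x_1,x_2)\in\mathbb R^n$, input $u$ and measurement $y$. The block $x_1$ holds linear kinematics and may be absent. The unknown $\mu$ lies in a compact metric space $\mathbb W$. The known signal $\vartheta$ is Bohr almost periodic on $\mathbb R$. It may contain a reference trajectory, in which case $x$ is the tracking error.

The maps $A,f,h$ are continuous. The maps $f,h$ vanish when the state and input are zero. They are locally Lipschitz in the state and input, uniformly for bounded $\vartheta$ and $\mu\in\mathbb W$. With $E=\operatorname{col}(0,I)$, we abbreviate (1) as

$$\dot x=F_\mu(t,x,u+d)+Ew,\qquad y=h_\mu(t,x)+s+v.$$

The perturbations $w,v$ are bounded and measurable, and have no other structure. Put

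$$\nu(t)=\max\{|w(t)|,|v(t)|\},\qquad \sigma=\limsup_{t\to\infty}\nu(t).$$

The input disturbance $d$ and the sensor disturbance $s$ form a trigonometric polynomial

$$p(t)=\operatorname{col}(d(t),s(t))=a_0+\sum_{i=1}^{\rho}(a_i\cos\omega_it+b_i\sin\omega_it).\tag{2}$$

**Definition 2.1.** A *disturbance class* is a shift-invariant set $\mathcal D$ of signals (2), obtained by letting the coefficients and frequencies range over a nonempty compact subset of some $\mathbb R^N$. We write $R=\sup_{p\in\mathcal D}\|p\|_\infty$.

The *standard class* $\mathcal D_j$ is defined by $\rho=j$, $|a_0|\le j$, $|a_i|^2+|b_i|^2\le j^2$, $\omega_i\in[1/j,j]$, and the requirement that $s$ have zero mean. These classes increase with $j$. Their union consists of all trigonometric polynomials $\operatorname{col}(d,s)$ with zero-mean $s$.

**Lemma 2.1.** Every sequence in $\mathcal D$ has a subsequence converging locally uniformly to a member of $\mathcal D$. Moreover, there is a constant $c$ with the following property. For every bounded interval $I$ and $\epsilon\in(0,1]$, the class can be partitioned into at most $(c(1+|I|)/\epsilon)^N$ sets of diameter at most $\epsilon$ in the supremum norm on $I$.

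*Proof:* The first claim follows from compactness of the parameter set. For the second, shift $I$ so that it starts at zero. On a cube containing the parameter set, the map from parameters to $p|_I$ has Lipschitz constant $O(1+|I|)$. Subdividing the cube gives the partition. $\square$

We use the following case of the Turán–Nazarov inequality.

**Lemma 2.2** (Nazarov, 1993). There is an absolute constant $C_0\ge1$ with the following property. Let $P(t)=\sum_{i=1}^{m}c_ie^{\mathrm j\lambda_it}$ with real $\lambda_i$. Let $I$ be a bounded interval and let $S\subset I$ have positive measure. Then

$$\sup_I|P|\le\big(C_0|I|/|S|\big)^{m-1}\sup_S|P|.$$

The inequality extends to vector-valued $P$ by taking inner products with unit vectors.

Next, consider a stabilizer

$$\dot\psi=\alpha(\vartheta,\psi,z),\qquad u_0=\kappa(\vartheta,\psi,z),\tag{3}$$

where $\alpha,\kappa$ have the same regularity as $f$ and vanish at $(\psi,z)=0$. Connect it to the plant with errors $e=\operatorname{col}(e_1,e_2)$:

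$$\dot x=F_\mu(t,x,u_0+e_1)+Ew,\qquad z=h_\mu(t,x)+e_2+v.\tag{4}$$

**Assumption 2.1.** A stabilizer (3) is known that makes (3)–(4) input-to-state stable (ISS; Sontag, 1989), with state $\chi=\operatorname{col}(x,\psi)$ and inputs $e,w,v$, uniformly in $\mu$ and in the initial time $t_0\in\mathbb R$.

Since $h$ and $\kappa$ are continuous and vanish at the origin, there are then $\beta\in\mathcal{KL}$ and $\gamma_0\in\mathcal K$, with $\gamma_0(r)\ge r$, such that

$$|\chi(t)|+|z(t)|+|u_0(t)|\le\beta(|\chi(t_0)|,t-t_0)+\gamma_0\Big(\sup_{[t_0,t]}(|e|+\nu)\Big).\tag{5}$$

For bounded inputs it follows that

$$\limsup_{t\to\infty}\,(|\chi|+|z|+|u_0|)\le\gamma_0\Big(\limsup_{t\to\infty}|e|+\sigma\Big).\tag{6}$$

**Remark 2.1.** Assumption 2.1 corresponds to the ISS hypothesis of He and Huang (2026), extended to sensor and model errors. It is a real restriction (Freeman, 1995). It keeps the state bounded under the disturbances, but does not reject them.

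**Definition 2.2.** The plant satisfies *condition (NR)* on $\mathcal D$ if, for every $\mu\in\mathbb W$ and all distinct $p=\operatorname{col}(d,s)$ and $p'=\operatorname{col}(d',s')$ in $\mathcal D$, the equations

$$\dot x=F_\mu(t,x,d-d'),\qquad h_\mu(t,x)=s'-s\tag{7}$$

have no solution that is bounded on $\mathbb R$.

**Remark 2.2.** For square linear plants without sensor disturbances, (NR) is the familiar exclusion of transmission zeros at the disturbance frequencies. If a plant has a curve of forced equilibria through the origin, constant signals solve (7). This is why the standard classes exclude sensor biases.

## 3. An Adaptive Disturbance Observer

Assumption 2.1 is in force throughout Sections 3 and 4. Put $X=\gamma_0(2R+1)+1$. Let $L\ge1$ be a Lipschitz constant of $f$ in the input and of $h$ in the state, valid for $|x|\le X$ and inputs of norm at most $X+2R$.

### 3.1 A Resonance Modulus

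Let $\mathbb B$ denote the closed unit ball. An *$\epsilon$-resonance* on an interval consists of $\mu\in\mathbb W$, signals $p,p'\in\mathcal D$, and a locally absolutely continuous function $x$ such that

$$|x|\le X,\qquad \dot x-F_\mu(t,x,d-d')\in\epsilon E\mathbb B\ \text{ a.e.},\qquad |h_\mu(t,x)+s-s'|\le\epsilon.\tag{8}$$

Let $\Omega(\epsilon)$ be the supremum of $\|p-p'\|_\infty$ over all $\epsilon$-resonances on $\mathbb R$. Let $\Omega_T(\epsilon)$ be the supremum of $|p(t)-p'(t)|$ over all $t$ and all $\epsilon$-resonances on $(t-T,t+T)$.

Both functions are nondecreasing in $\epsilon$, and $\Omega\le\Omega_T$. For $\epsilon\ge2RL$, both equal the diameter of $\mathcal D$, since $x=0$ then satisfies (8) for every pair.

**Lemma 3.1.** If $T_i\to\infty$ and $\limsup\epsilon_i\le\epsilon$, then $\limsup\Omega_{T_i}(\epsilon_i)\le\Omega(\epsilon)$. In particular, $\Omega$ is right-continuous. Condition (NR) holds if and only if $\Omega(0)=0$.

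*Proof:* Let $\omega^*=\limsup\Omega_{T_i}(\epsilon_i)$. Along a subsequence, choose $\epsilon_i$-resonances on $(t_i-T_i,t_i+T_i)$ with $|p_i(t_i)-p_i'(t_i)|\to\omega^*$. Shift each of them by $t_i$.

The shifted states are bounded and equi-Lipschitz. After passing to a subsequence, the states and disturbances converge locally uniformly, and $\mu_i$ converges. By almost periodicity, we may also assume that $\vartheta(\cdot+t_i)\to\tilde\vartheta$ uniformly. The inclusion in (8) is equivalent to

$$x(b)-x(a)-\int_a^bF_\mu\,dt\in(b-a)\epsilon E\mathbb B\quad\text{for all }a<b,$$

so it passes to the limit. We obtain an $\epsilon$-resonance on $\mathbb R$ for the plant driven by $\tilde\vartheta$, with $\|p-p'\|_\infty\ge\omega^*$.

Now shift this resonance by $-t_i$ and repeat the argument. Since $\tilde\vartheta(\cdot-t_i)\to\vartheta$ uniformly, the limit is an $\epsilon$-resonance of the original plant. The shifts of the fixed trigonometric polynomials $p,p'$ converge uniformly along a subsequence, so $\|p-p'\|_\infty$ is preserved. Hence $\omega^*\le\Omega(\epsilon)$. Right-continuity follows because $\Omega\le\Omega_T$.

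Finally, a bounded solution of (7) solves (3)–(4) with $\psi=0$, $z=0$, $w=v=0$ and $e=p-p'$. Letting $t_0\to-\infty$ in (5) gives $|x|\le\gamma_0(2R)\le X$. The bounded solutions of (7) are therefore exactly the $0$-resonances on $\mathbb R$. $\square$

### 3.2 Construction of the Observer

The observer produces an estimate $\hat p=\operatorname{col}(\hat d,\hat s)$. The control law is (3), with $\psi(0)=0$, together with

$$u=u_0-\hat d,\qquad z=y-\hat s.\tag{9}$$

The closed loop is then (3)–(4) with $e=p-\hat p$.

**Timing.** Divide $[0,\infty)$ into consecutive *epochs* $\mathcal E_1,\mathcal E_2,\dots$, and put $\mathcal E_0=\emptyset$. Epoch $k$ consists of $2^k$ *blocks* of length $4k$. On a block $I=[a,a+4k)$, the estimate $\hat p$ is a single signal $p_I\in\mathcal D$. The *score* and the *core* of the block are

$$\ell_I=\sup_{[a+k,\,a+4k)}(|z|+|u_0|),\qquad I^\circ=[a+2k,a+3k].$$

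The score is known to the controller when the block ends.

**Candidates.** By Lemma 2.1, choose a finite $1/k$-net $\mathcal G_k\subset\mathcal D$ for the supremum norm on $\mathcal E_{k-1}\cup\mathcal E_k$. For each block $I$ of epoch $k$, partition $\mathcal G_k$ into at most $M_k$ *cells*, each of diameter at most $1/k$ on $I$. These choices can be made with

$$\ln|\mathcal G_k|=O(k),\qquad M_k=O(k^{2N}).\tag{10}$$

Write $\mathcal C_I$ for the cell of block $I$ that contains $p_I$.

**Selection.** Let $J$ be the next block, belonging to epoch $k$. For each *level* $\tau\in\{1/k,2/k,\dots\}$, let $V_J(\tau)$ be the set of $p'\in\mathcal G_k$ that pass two tests:

- **(a)** For every block $I$ of epoch $k-1$, $\ \sup_{I^\circ}|p'-p_I|\le\Omega_{k-1}(L\ell_I+\tau)+1/k$.
- **(b)** For every earlier block $I$ of epoch $k$ with $\ell_I>\tau$, $\ p'\notin\mathcal C_I$.

Every candidate passes when $\tau$ is large. Let $\tau_J$ be the least level for which $V_J(\tau)$ is nonempty. Among the cells of $J$, choose one containing the most members of $V_J(\tau_J)$, and let $p_J$ be one of those members. Ties are broken by any fixed rule.

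**Remark 3.1.** Test (b) discards candidates that resemble an estimate which performed badly. Test (a) keeps new estimates close to those that performed well in the previous epoch. The observer does not know $\mu$ or $\sigma$, and it never evaluates $f$ or $h$ online.

### 3.3 Disturbance Estimation

We first relate the score to the estimation error, and bound the selected levels.

**Lemma 3.2.** Let $p\in\mathcal D$ and $k\ge2$. Suppose that $|\chi|+|u_0|\le X$ and $\nu\le\bar\nu_k$ on $\mathcal E_{k-1}\cup\mathcal E_k$. Then every block $I$ of epoch $k-1$ satisfies

$$\sup_{I^\circ}|p-p_I|\le\Omega_{k-1}(L\ell_I+\bar\nu_k),\tag{11}$$

and every block $J$ of epoch $k$ satisfies

$$\tau_J\le\lambda_k:=\beta(X,k)+\gamma_0(2/k+\bar\nu_k)+1/k.\tag{12}$$

*Proof:* On the interval where $\ell_I$ is measured, the plant input differs from $d-\hat d$ by $u_0$, and $h_\mu(t,x)+s-\hat s=z-v$. The trajectory is therefore an $(L\ell_I+\bar\nu_k)$-resonance for the pair $p,p_I$. This interval contains $(t-(k-1),t+(k-1))$ for every $t\in I^\circ$, which proves (11).

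Let $\tau$ be the least level not smaller than $\lambda_k-1/k$. Then $\bar\nu_k\le\tau\le\lambda_k$. Choose $p'\in\mathcal G_k$ within $1/k$ of $p$ on both epochs. By (11), it passes test (a).

Suppose that $p'\in\mathcal C_I$ for a block $I$ of epoch $k$. Then $|p-p_I|\le2/k$ on $I$. Applying (5) from the start of $I$ gives $\ell_I\le\beta(X,k)+\gamma_0(2/k+\bar\nu_k)\le\tau$. Hence $p'$ also passes test (b), and $V_J(\tau)$ is nonempty. $\square$

Call a block *successful* if $\ell_I\le\tau_I$. Let $S_k$ be the union of the cores of the successful blocks of epoch $k-1$.

**Lemma 3.3.** If the levels $\tau_J$ are bounded, then $|\mathcal E_{k-1}\cup\mathcal E_k|\le40|S_k|$ for all large $k$.

*Proof:* Fix an epoch $k$ and a level $\tau$. The sets $V_J(\tau)$ decrease as $J$ advances. An unsuccessful block with $\tau_J=\tau$ removes the cell $\mathcal C_J$, which holds at least the fraction $1/M_k$ of $V_J(\tau)$.

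If there are $r\ge1$ such blocks, the set is nonempty before the last of them. Thus $1\le|\mathcal G_k|e^{-(r-1)/M_k}$, so $r\le1+M_k\ln|\mathcal G_k|$.

Only $O(k)$ levels are used. By (10), epoch $k$ has $O(k^{2N+2})$ unsuccessful blocks out of $2^k$, so eventually at least half of the blocks are successful. A core is a quarter of its block, which gives $|S_k|\ge|\mathcal E_{k-1}|/8$. Since $|\mathcal E_k|\le4|\mathcal E_{k-1}|$, the claim follows. $\square$

**Theorem 3.1.** Under Assumption 2.1, apply the control law (3), (9) with the observer of Section 3.2. For all $\mu\in\mathbb W$, $p\in\mathcal D$, initial states and bounded perturbations, the signals $x,\psi,u$ are bounded. If $\sigma<1$, then

$$\limsup_{t\to\infty}|\hat p(t)-p(t)|\le\gamma_1(\sigma):=2(40C_0)^{4\rho}\,\Omega\big((L+1)\gamma_0(\sigma)\big).\tag{13}$$

*Proof:* Since $|e|\le2R$, global existence and boundedness follow from (5). Let $\sigma<1$. By (6), eventually $|\chi|+|u_0|\le X$.

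Let $\bar\nu_k$ be the supremum of $\nu$ on $\mathcal E_{k-1}\cup\mathcal E_k$. Lemma 3.2 applies for large $k$, and $\limsup\lambda_k\le\gamma_0(\sigma)$. In particular, the levels are bounded.

Let $J$ be any block of epoch $k$, and let $I$ be a successful block of epoch $k-1$. Then $\ell_I\le\lambda_{k-1}$. Test (a) and (11) give

$$\sup_{I^\circ}|p_J-p|\le\sup_{I^\circ}|p_J-p_I|+\sup_{I^\circ}|p_I-p|\le2\Omega_{k-1}(L\lambda_{k-1}+\lambda_k)+1/k.\tag{14}$$

This bound therefore holds on all of $S_k$. The function $p_J-p$ is a sum of at most $4\rho+1$ exponentials. By Lemmas 2.2 and 3.3,

$$\sup_{\mathcal E_k}|p_J-p|\le(40C_0)^{4\rho}\Big(2\Omega_{k-1}(L\lambda_{k-1}+\lambda_k)+1/k\Big).\tag{15}$$

The estimate holds whether or not $J$ is successful. Letting $k\to\infty$ and using Lemma 3.1 proves (13). $\square$

## 4. Disturbance Rejection

### 4.1 A Known Disturbance Class

A *control law* is any nonanticipating map from $y$ to $u$. Its memory, continuity and gain are unrestricted.

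**Problem 1.** Find a control law and a function $\gamma\in\mathcal K$ with the following property. For all $\mu\in\mathbb W$, $p\in\mathcal D$, $x(0)\in\mathbb R^n$ and bounded perturbations, a closed-loop solution exists on $[0,\infty)$. Every such solution has bounded $x,u$ and satisfies

$$\limsup_{t\to\infty}\big(|x(t)|+|u(t)+d(t)|\big)\le\gamma(\sigma).\tag{16}$$

In particular, rejection must be asymptotically exact whenever the perturbations tend to zero.

**Theorem 4.1.** Under Assumption 2.1, Problem 1 is solvable if and only if (NR) holds on $\mathcal D$. Moreover:

1. Every solution of Problem 1 has $\gamma(\epsilon)\ge(\Omega(\epsilon)-\epsilon)/L$ for all $\epsilon\ge0$.
2. For $\sigma<1$, the control law of Section 3 makes the left side of (16) at most $\gamma_1(\sigma)+\gamma_0(\gamma_1(\sigma)+\sigma)$.

*Proof:* Since $u+d=u_0+d-\hat d$, item 2 follows from (6) and (13). For $\sigma\ge1$, the same bound holds with $2R$ in place of $\gamma_1(\sigma)$. Under (NR), Lemma 3.1 shows that the resulting locally bounded function of $\sigma$ vanishes and is continuous at zero. It is thus dominated by a class $\mathcal K$ function, which proves sufficiency.

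For item 1, take an $\epsilon$-resonance $(\mu,p,p',x^\circ)$ on $\mathbb R$. Put $g=d-d'$ and write

$$\dot x^\circ=F_\mu(t,x^\circ,g)+Ew^\circ,\qquad v^\circ=s'-s-h_\mu(t,x^\circ),$$

where $|w^\circ|,|v^\circ|\le\epsilon$.

Run the control law with parameter $\mu$, disturbance $p'$ and no perturbation. Let $(x',u,y)$ be the resulting solution. By (16), $x'\to0$ and $\bar u:=u+d'\to0$. Suppressing the arguments $\vartheta$ and $\mu$, define

$$
\begin{aligned}
x&=x'+x^\circ,\\
w&=w^\circ+f(x',\bar u)+f(x^\circ,g)-f(x'+x^\circ,\bar u+g),\\
v&=v^\circ+h(x')+h(x^\circ)-h(x'+x^\circ).
\end{aligned}
$$

Substitution shows that $x$ solves (1) with disturbance $p$ and perturbations $w,v$, and with the *same* $u$ and $y$. It is therefore a closed-loop solution.

The perturbations are bounded, and $w-w^\circ\to0$ and $v-v^\circ\to0$. Hence $\sigma\le\epsilon$, and (16) gives $\limsup(|x^\circ|+|g|)\le\gamma(\epsilon)$. On the other hand,

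$$|p-p'|\le|g|+|s-s'|\le L(|g|+|x^\circ|)+\epsilon .$$

By almost periodicity, $\limsup|p-p'|=\|p-p'\|_\infty$. Thus $\Omega(\epsilon)\le L\gamma(\epsilon)+\epsilon$, which is item 1. Taking $\epsilon=0$ and using Lemma 3.1 proves necessity. $\square$

**Remark 4.1.** If $\gamma_0$ is linear, the bound in item 2 is at most $c\,\Omega(c\sigma)+c\sigma$ for a constant $c$. The modulus $\Omega$ then describes the best attainable sensitivity, up to constants and a linear term.

**Remark 4.2.** The necessity proof uses perturbations that tend to zero. We do not claim that (NR) is necessary when the model and the sensor equation are assumed exact.

### 4.2 Disturbances Without Prior Bounds

**Theorem 4.2.** Suppose that Assumption 2.1 holds, and that (NR) holds on each member of an increasing sequence of disturbance classes $\mathcal D^1\subset\mathcal D^2\subset\cdots$. Let $\bar\nu(t)$ be a given nonincreasing function tending to zero. Then one control law achieves

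$$x(t)\to0,\qquad u(t)+d(t)\to0,\qquad \hat p(t)-p(t)\to0$$

for all $\mu$, all initial states, all $p\in\bigcup_j\mathcal D^j$, and all bounded perturbations with $\nu(t)\le\bar\nu(t)$ for large $t$.

*Proof:* Let $X_j,L_j,\Omega^j$ be the objects associated with $\mathcal D^j$. Let $\bar\nu_k$ be the supremum of $\bar\nu$ on $\mathcal E_{k-1}\cup\mathcal E_k$. Run epoch $k$ of the observer with the class $\mathcal D^{j(k)}$, starting from $j(1)=1$. Increase the index by one after epoch $k$ if some level selected in that epoch exceeds

$$\lambda_k=\beta(X_{j(k)},k)+\gamma_0(2/k+\bar\nu_k)+1/k.$$

Otherwise leave it unchanged. Solutions exist globally by (5).

Let $p\in\mathcal D^{j^*}$. Choose $t^*$ after which $\nu\le\bar\nu\le1$. Choose $k^*\ge2$ so that $t\ge t^*$ and $\beta(|\chi(t^*)|,t-t^*)\le1$ from epoch $k^*-1$ onward.

Suppose that $k\ge k^*$ and $j(k)\ge j^*$. Then $p$ and all estimates used up to the end of epoch $k$ lie in $\mathcal D^{j(k)}$. By (5), $|\chi|+|u_0|\le X_{j(k)}$ on epochs $k-1$ and $k$. The proof of Lemma 3.2 requires of the earlier estimates only that they belong to the current class, so it applies. The index is therefore not increased.

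It follows that $j(k)$ is eventually equal to some $j$, possibly smaller than $j^*$. From then on, the levels are at most $\lambda_k\to0$. Lemma 3.3, which does not involve $p$, applies.

Put $m=\max\{j,j^*\}$. For large $k$, estimate (11) holds in the class $\mathcal D^m$. As in (14), every block $J$ of epoch $k$ satisfies

$$\sup_{S_k}|p_J-p|\le\Omega^j_{k-1}(L_j\lambda_{k-1}+\lambda_k)+\Omega^m_{k-1}(L_m\lambda_{k-1}+\bar\nu_k)+1/k.$$

The right side tends to zero by (NR) and Lemma 3.1. Both $p_J$ and $p$ lie in $\mathcal D^m$, so Lemma 2.2 gives $\hat p-p\to0$ as in (15). The remaining limits follow from (6). $\square$

With the standard classes, this controller needs no bound on the amplitudes, the frequencies or the number of modes.

## 5. Verification of the Nonresonance Condition

Condition (NR) concerns each value of $\mu$ separately, so it suffices to examine one plant at a time.

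**Lemma 5.1.** Let $\phi:\mathbb R\to\mathbb R$ be real-analytic. Suppose that $m$ and $\phi\circ m$ are both trigonometric polynomials and that $m$ is not constant. Then $\phi$ is algebraic, that is, $P(r,\phi(r))\equiv0$ for some nonzero polynomial $P$.

*Proof:* The frequencies of $m$ and $\phi\circ m$ generate a free abelian group. Let $\lambda=(\lambda_1,\dots,\lambda_q)$ be a basis. Then $m(t)=M(\lambda t)$ and $\phi(m(t))=Q(\lambda t)$ for trigonometric polynomials $M,Q$ on the $q$-torus. The line $\lambda t$ is dense by Kronecker's theorem, so $Q=\phi(M)$ on the whole torus.

The function $M$ is nonconstant on some circle along which only one coordinate varies. On this circle, $M$ and $Q$ have degree at most some $n_0$. The $(l+1)^2$ products $M^iQ^{i'}$ with $0\le i,i'\le l$ lie in a space of dimension $4ln_0+1$, so they are linearly dependent for large $l$. Thus $P(r,\phi(r))=0$ on an interval, and by analyticity on $\mathbb R$. $\square$

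Consider the single-input single-output Lur'e plant

$$\dot x=A_0x+b_1(u+d)+b_2\phi(cx)+w,\qquad y=cx+s+v,\tag{17}$$

where $\phi$ is real-analytic on $\mathbb R$ and $\phi(0)=0$. Put $n_i(\lambda)=c\operatorname{adj}(\lambda I-A_0)b_i$ for $i=1,2$.

**Theorem 5.1.** Suppose that $n_1$ has no root on the imaginary axis and that $n_2\not\equiv0$.

1. If $\phi$ is not algebraic, then (NR) holds on every standard class.
2. If $\phi$ is a polynomial, then (NR) fails on all sufficiently large standard classes.

Consequently, if $\phi$ is entire and Assumption 2.1 holds, Problem 1 is solvable on every standard class if and only if $\phi$ is not a polynomial.

*Proof:* Let $x$ be a bounded solution of (7), and put $g=d-d'$ and $m=s'-s$. Writing $\partial=d/dt$, we have

$$\det(\partial I-A_0)\,m=n_1(\partial)g+n_2(\partial)\phi(m).$$

Hence $n_2(\partial)\phi(m)$ is a trigonometric polynomial. It follows that $\phi(m)$ satisfies a nontrivial homogeneous linear differential equation with constant coefficients. Being bounded on $\mathbb R$, it is itself a trigonometric polynomial.

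If $\phi$ is not algebraic, Lemma 5.1 shows that $m$ is constant. It has zero mean, so $m=0$. Then $n_1(\partial)g=0$, which forces $g=0$. This proves item 1.

If $\phi$ is a polynomial, take $m=\cos t$, so that $\phi(m)$ is a trigonometric polynomial. The matrix

$$\begin{bmatrix}\lambda I-A_0&-b_1\\ c&0\end{bmatrix}$$

has determinant $n_1(\lambda)$ and is invertible on the imaginary axis. Solving for one harmonic at a time gives trigonometric polynomials $x,g$ with $\dot x=A_0x+b_1g+b_2\phi(m)$ and $cx=m$. The pair $p=\operatorname{col}(g,-m)$, $p'=0$ violates (NR) on every standard class containing $p$.

The last assertion follows from Theorem 4.1, since an entire algebraic function is a polynomial. $\square$

When the whole state is sensed, (NR) is the typical case.

**Proposition 5.1.** Let $\mathcal D$ be a disturbance class with $N$ parameters and zero-mean sensor disturbances. Let $F_0$ be locally Lipschitz with $F_0(0)=0$, let $B$ have full column rank, and let $b\ne0$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $2N+1$ that vanish at zero. For Lebesgue-almost every $\theta\in\mathcal P$, condition (NR) holds on $\mathcal D$ for

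$$\dot x=F_0(x)+b\,e^{-|x|^2}\theta(x)+B(u+d)+w,\qquad y=x+s+v.$$

*Proof:* In (7) we have $x=s'-s$. If $x=0$, then $B(d-d')=0$, so $p=p'$. Otherwise $x$ is nonconstant, and takes distinct nonzero values at some $2N+1$ rational times.

Fix such a tuple of times. At each of them, take the inner product of the differential equation with $b$. This gives $2N+1$ affine equations in $\theta$. They are independent by polynomial interpolation, and their coefficients are locally Lipschitz in the $2N$ parameters of $(p,p')$.

The solutions $\theta$ therefore lie in countably many Lipschitz images of subsets of a space of dimension $2N+\dim\mathcal P-(2N+1)$. These images are null sets in $\mathcal P$, and there are only countably many tuples of times. $\square$

The next lemma is a special case of a classical theorem of Borel (1897). We include the short proof.

**Lemma 5.2.** Let $Q_1,\dots,Q_r$ be distinct zero-mean complex trigonometric polynomials. If $\sum_iP_ie^{Q_i}\equiv0$ for complex trigonometric polynomials $P_i$, then every $P_i$ is zero.

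*Proof:* Allow coefficients in the field $\mathbb F$ of quotients of trigonometric polynomials. This field is closed under differentiation and consists of meromorphic functions of finite order.

A shortest nontrivial relation has at least two terms. Divide it by its first term and differentiate. The new relation is shorter, so each of its terms vanishes. Hence $(P_2/P_1)e^{Q_2-Q_1}$ is a nonzero constant, and $e^{Q_2-Q_1}\in\mathbb F$.

By Hadamard's factorization theorem, $Q_2-Q_1$ is then an ordinary polynomial. It is bounded on $\mathbb R$ and has zero mean, so it vanishes. This is a contradiction. $\square$

**Remark 5.1.** Time variation can play the role of nonlinearity. For $\dot x=-e^{\sin t}x+u+d+w$ and $y=x+s+v$, Assumption 2.1 holds with $u_0=0$. In (7), both $x$ and $e^{\sin t}x$ are trigonometric polynomials. Lemma 5.2 gives $x=0$, and hence $p=p'$. Problem 1 is thus solvable on every disturbance class, including classes with sensor biases.

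We finally compute the cost of separating the two disturbances in a simple case.

**Proposition 5.2.** Consider $\dot x=-2x+\sin x+u+d+w$ and $y=x+s+v$, and fix an integer $r\ge1$. Let $d$ range over the $2\pi$-periodic trigonometric polynomials of degree at most $2r-1$ with $\|d\|_\infty\le1$. Let $s$ range over the sinusoids of frequency one and amplitude at most $1/2$. Then the best attainable $\gamma(\sigma)$ in Problem 1 has exact order $\sigma^{1/(2r+1)}$ as $\sigma\to0$.

*Proof:* Assumption 2.1 holds with $u_0=0$ and linear $\gamma_0$. By Theorem 4.1, it suffices to show that $\Omega(\epsilon)$ has exact order $\epsilon^{1/(2r+1)}$.

In an $\epsilon$-resonance, $|x-m|\le\epsilon$, where $m=s'-s$ is a sinusoid of amplitude $a\le1$. Put $g=d-d'$. Integrate the differential equation against each harmonic over one period, and integrate $\dot x-\dot m$ by parts. This shows that the Fourier coefficients of $\dot m+2m-\sin m-g$ of order at most $2r+1$ are $O(\epsilon)$.

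By the Jacobi–Anger expansion, the coefficient of order $2r+1$ has modulus equal to the Bessel value $\mathrm J_{2r+1}(a)$. On $[0,1]$ this is at least $c\,a^{2r+1}$ for some $c>0$. Hence $a=O(\epsilon^{1/(2r+1)})$. The lower coefficients then give $\|g\|_\infty=O(a+\epsilon)$.

Conversely, take $x=a\cos t$ and $g=\dot x+2x-P(x)$, where $P$ is the Taylor polynomial of $\sin$ of degree $2r-1$. For small $a$, the pair $p=\operatorname{col}(g,-x)$, $p'=0$ gives an $a^{2r+1}$-resonance with $\|p-p'\|_\infty\ge a$. $\square$

**Remark 5.2.** In this example no controller has a linear gain, and the exponent deteriorates as the number of input modes grows. The two disturbances are distinguished only through harmonics that the plant generates and $d$ cannot imitate.

## 6. An Example

Consider a serial manipulator in a vertical plane, with any number of elastic revolute joints:

$$
\begin{aligned}
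H(q_1)\ddot q_1+C(q_1,\dot q_1)\dot q_1+D_1\dot q_1+\nabla G(q_1)&=K_0(q_2-q_1),\\
J_m\ddot q_2+D_2\dot q_2+K_0(q_2-q_1)&=u+d_0 .
\end{aligned}\tag{18}
$$

Here $q_1$ and $q_2$ are the link and motor angles, and $C$ is the Christoffel form of the Coriolis matrix. The only measurement is $y=q_2-q_d+s+v$, where $q_d$ is a constant set point.

In the absolute link angles $\theta_i=q_{11}+\dots+q_{1i}$, the kinetic and potential energies of the links are

$$\tfrac12\sum_{i,l}h_{il}\cos(\theta_i-\theta_l)\dot\theta_i\dot\theta_l,\qquad G=\sum_ig_i\sin\theta_i,$$

with constants $h_{il}=h_{li}$ and $g_i$. All physical parameters are unknown and lie in a compact set on which:

- $H(q_1)$ and the constant matrices $J_m,D_1,D_2,K_0$ are symmetric positive definite;
- every $g_i$ is nonzero;
- $K_0+\nabla^2G\succeq c_0I$ for some $c_0>0$.

This is the manipulator model of He and Huang (2026), with viscous damping and stiff joints added.

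By the last condition, $\nabla G(q_1^*)=K_0(q_d-q_1^*)$ has a unique solution $q_1^*$, which is continuous in the parameters. Put

$$\zeta=\operatorname{col}(q_1-q_1^*,\,q_2-q_d),\qquad d=d_0-K_0(q_d-q_1^*).$$

Then (18) has the form (1) with $x_1=\zeta$ and $x_2=\dot\zeta$. The perturbation $w$ acts on the accelerations.

**Proposition 6.1.** Under these conditions, the manipulator satisfies Assumption 2.1, and it satisfies (NR) on every standard class.

*Proof:* *Step 1: stabilization.* Take $u_0=-k_pz$. The loop (3)–(4) becomes

$$\bar H\ddot\zeta+\bar C\dot\zeta+\bar D\dot\zeta+\nabla U(\zeta)=\delta,$$

where $\bar H=\operatorname{blkdiag}(H,J_m)$, $\bar C=\operatorname{blkdiag}(C,0)$, $\bar D=\operatorname{blkdiag}(D_1,D_2)$, and $|\delta|\le c(|e|+\nu)$. The potential satisfies $U(0)=0$, $\nabla U(0)=0$ and

$$\nabla^2U=\begin{bmatrix}K_0+\nabla^2G&-K_0\\-K_0&K_0+k_pI\end{bmatrix}.$$

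For large $k_p$, this Hessian is bounded and uniformly positive definite. Let $\eta=\zeta/\sqrt{1+|\zeta|^2}$ and

$$V=\tfrac12\dot\zeta^\top\bar H\dot\zeta+U+\varepsilon\,\eta^\top\bar H\dot\zeta .$$

We have $\dot{\bar H}=\bar C+\bar C^\top$, $\|\bar C\|\le c|\dot\zeta|$, $|\eta|\le\min\{1,|\zeta|\}$ and $|\dot\eta|\le|\dot\zeta|$. Therefore

$$\dot V\le-c_1|\dot\zeta|^2+|\dot\zeta||\delta|+\varepsilon\big(c_2|\dot\zeta|^2+c_2|\dot\zeta||\eta|-c_3|\zeta||\eta|+|\delta|\big),$$

with positive constants independent of the parameters. For small $\varepsilon$, the function $V$ is equivalent to $|\zeta|^2+|\dot\zeta|^2$, and Young's inequality gives

$$\dot V\le-c_4\big(|\dot\zeta|^2+|\zeta||\eta|\big)+c_5\big(|\delta|+|\delta|^2\big).$$

The dissipation is positive definite and radially unbounded. Thus $V$ is an ISS-Lyapunov function, uniformly in the parameters.

*Step 2: nonresonance.* In (7), both $q_2$ and the motor input are trigonometric polynomials. The motor equation shows that $q_1$ is one as well. Lagrange's equations in the absolute angles then show that, for each $i$,

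$$\sum_lh_{il}\big[\cos(\theta_i-\theta_l)\ddot\theta_l+\sin(\theta_i-\theta_l)\dot\theta_l^2\big]+g_i\cos\theta_i\tag{19}$$

is a trigonometric polynomial.

Let $\tilde\theta_l$ be the zero-mean part of $\theta_l$. Choose $i$ maximizing $\|\tilde\theta_i\|_\infty$, and suppose that $\tilde\theta_i\ne0$. Expand (19) in exponentials as in Lemma 5.2.

The $l$th summand can contribute to $e^{\mathrm j\tilde\theta_i}$ only if $\tilde\theta_l=0$ or $\tilde\theta_l=2\tilde\theta_i$. In the first case the summand vanishes. The second case contradicts the choice of $i$. The coefficient of $e^{\mathrm j\tilde\theta_i}$ is therefore a constant of modulus $|g_i|/2\ne0$, contrary to Lemma 5.2.

Hence $q_1$ is constant, and the link equation makes $q_2$ constant. Since $q_2-q_d=s'-s$ has zero mean, $q_2=q_d$ and $s=s'$. Then $q_1=q_1^*$, and the motor equation gives $d=d'$. $\square$

By Theorem 4.1, Problem 1 is solvable for this manipulator on every standard class. By Theorem 4.2, if the perturbations are absent or decay at a known rate, one controller achieves $q_2\to q_d$ and $q_1\to q_1^*$ for all trigonometric-polynomial torque disturbances and all zero-mean trigonometric-polynomial encoder errors. It also reconstructs the encoder error asymptotically, without a second sensor.

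## 7. Conclusion

We have characterized robust rejection of simultaneous input and sensor disturbances with unknown, possibly common, frequencies. The plants are uncertain, have matched input disturbances, depend almost periodically on time, and admit an input-to-state stabilizing output feedback. On a compact shift-invariant class, rejection is possible exactly when (NR) holds, and a quantitative form of this condition bounds the attainable sensitivity from both sides.

The observer is a solvability construction. Its candidate set grows polynomially with time, it uses the moduli $\Omega_k$ as offline data, and we make no claim about its transients. It remains open whether a finite-dimensional controller exists whenever (NR) holds, and what replaces (NR) for unmatched disturbances.
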